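# From Total Momentum to Posture without Integration: Generic Flatness of Spatial Walkers with Two Six-Joint Limbs

Claude

*Autonomous unpublished manuscript*

## Abstract

A walking controller designed in total-momentum space needs a map back to joint space. The usual map acts on velocities and must be integrated, and since angular momentum is nonholonomic, the posture drifts. This paper shows that the integration can be eliminated for spatial robots with massive limbs. All joints are assumed actuated without torque limits, and the inertial parameters are assumed to lie outside a proper algebraic set.

First, consider a robot with two six-joint limbs, such as the armless twelve-joint biped, supported on one point or in flight. Near every state of an open dense set, its posture is a function of the center of mass, the total momentum, and some freely chosen variables and their rates. Consequently the robot on a point, which has three unactuated degrees of freedom, is differentially flat on an open dense subset of each level set of its conserved yaw momentum.

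Second, for a humanoid with a three-axis waist and two six-joint arms, the map is made global by adding a sufficiently fast clock. One formula then realizes exactly every smooth bounded plan for the lower body and the angular momentum, while the upper body stays arbitrarily close to a suitable fixed posture. With the clock tuned to the gait period, periodic plans give periodic joint motions.

## Keywords

Biped robots, total momentum, motion cycles, differential flatness, nonholonomy, zero dynamics

# Chapter 1. Introduction

This chapter describes the gap between momentum space and joint space, reviews the related work, and states the problem and the results.

## 1-1 Momentum space and joint space

The thesis of Ghobadi Shahreza [1] treats a walker as one total system. It derives motion cycles and stabilizers in momentum space and tests them on a torso with massless legs. It argues that they carry over to any biped through a map to joint space, and it leaves the construction of that map for a walker with distributed mass as a suggestion.

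The available candidate is resolved momentum control [2], which inverts the linear relation between momentum and joint velocity. The posture is then found by integration and depends on the whole history of the plan. A periodic momentum cycle need not give a periodic joint motion, and the joints can drift to their limits although the momentum is perfectly stabilized.

## 1-2 Review of related work

Reference [3] explains this obstruction as the nonholonomy of angular momentum. Reference [4] gives the curvature condition under which an exact whole-body orientation exists, and reference [5] fits an approximate orientation when the condition fails.

A system whose motions can all be written without integration is called differentially flat [6]. For planar robots with one unactuated cyclic variable, reference [7] finds flat outputs when the conjugate momentum is conserved, and outputs with one-dimensional zero dynamics when it is not. Reference [8] linearizes the transverse dynamics of such systems. Reference [9] obtains flat planar chains by designing their mass distribution. Spatial point-foot bipeds are controlled by retaining and stabilizing zero dynamics [10]. Reference [11] advocates the angular momentum about the contact point as a control variable, a choice adopted here. To my knowledge, no flat output has been published for a spatial point-foot walker with general masses.

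Several mathematical ideas used below are borrowed. One equation such as $\dot\theta+u\dot\eta=h$ is classically solved for the undifferentiated unknown $u$, and reference [12] proves flatness for controllable driftless systems with two velocity constraints. A spatial walker has three. Lemma 2 handles them by the Cartan–Kähler construction [13], with a regularity condition of the kind used by Gromov for horizontal submanifolds [14]. The last step of Lemma 3 is the loop argument of convex integration [15].

Fast oscillations are known to produce approximate motion in nonholonomic directions [16]. The transverse function method [17] keeps the error bounded by means of oscillators whose phases are integrated states. The map of Chapter 4 is exact, and its only phase is a fixed multiple of time.

## 1-3 Problem definition

The problem is to express the posture of a spatial walker as an instantaneous function of a momentum plan and of free variables. Two answers are obtained, both for actuated joints without torque limits and for generic inertial parameters.

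1. For a robot with two six-joint limbs, on a point or in flight, such a function exists near every state of an open dense set (Theorem 1). On a point, at fixed yaw momentum, the robot is flat and exactly linearizable at these states (Theorem 2).
2. For a humanoid with a three-axis waist and two six-joint arms, one function containing a fast enough clock serves all smooth bounded plans (Theorem 3).

Genericity refers only to the ten inertial parameters of each body. The geometry of the robot is fixed and is not perturbed.

## 1-4 Organization

Chapter 2 sets up the model and constructs three coordinates whose rates carry no momentum. Chapter 3 derives the local map and flatness. Chapter 4 derives the global map. Chapter 5 gives conclusions and suggestions.

# Chapter 2. Dynamic Model in Momentum Space

This chapter writes the exact momentum equations and states the assumptions. It then proves the two lemmas on which the later chapters rest.

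## 2-1 Equations of motion

A *mechanism* is a finite tree of rigid bodies connected by revolute, prismatic or ball joints. Its root is welded to a reference frame, jointed to it, or free. The posture space $Q$, of dimension $n$, is a product of connected Lie groups. It is therefore a connected analytic manifold whose tangent spaces can be identified analytically with $\mathbb R^n$. Joint limits only restrict the statements below to an open part of $Q$.

Let $v(P)$ be the velocity of the material point $P$ under the generalized velocity $v$. With total mass $M$ and center of mass $c$, put

$$s(q)=\int P\,dm=Mc,\qquad \alpha(v)=\int P\times v(P)\,dm. \tag{2-1}$$

The linear momentum is $ds(\dot q)$. The angular momentum is $L=\alpha(\dot q)$ about the origin and $H=L-Mc\times\dot c$ about the center of mass. The exterior derivative of $\alpha$ is

$$\Omega(v,v')=d\alpha(v,v')=2\int v(P)\times v'(P)\,dm. \tag{2-2}$$

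Let $\pi$ collect the mass moments of orders zero, one and two of all bodies, each in its own frame. The quantities $s,\alpha,\Omega$ are linear in $\pi$ and analytic in $q$, so they make sense for every real $\pi$. The *physical* parameters, those of solid bodies with positive mass, form a nonempty open set.

*Point support* is an unactuated ball joint between the foot and the ground at the origin. With the third axis vertical, the momentum balance is

$$\dot L_1=-Mg\,c_2,\qquad \dot L_2=Mg\,c_1,\qquad \dot L_3=0. \tag{2-3}$$

In *flight* the root is free, and the balance is $\ddot c=-ge_3$, $\dot H=0$.

## 2-2 Assumptions

**Assumption 1 (actuation).** Every joint between two bodies is actuated, without torque limits.

The joint torques then generate exactly those generalized forces that do no work in rigid motions of the whole robot. Hence a smooth curve $q(t)$ is a motion if and only if it satisfies the momentum balance. On a point or in flight, the torques are smooth functions of $(q,\dot q,\ddot q)$. This assumption is in force throughout.

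**Assumption 2 (mobility).** At some posture $q^*$ there are three bodies with the following property. The angular velocities $\omega_1,\omega_2,\omega_3$ of all three, and the linear velocities $v_1,v_2$ of one point on each of the first two, can be assigned arbitrarily.

A *six-joint limb* is a serial chain, directed away from the root, whose joints can give its end body an arbitrary rigid velocity at some posture. Assumption 2 holds whenever a body that can turn about three axes carries two such limbs with no common joint. The limbs may be in series or on separate branches, since the Jacobian is block triangular in both cases. Examples are:

- the armless twelve-joint biped on one point of a foot or in flight, the three bodies being the pelvis and the two feet;
- a point-foot robot without ankles that has two six-joint arms;
- an upper body with a three-axis waist and two six-joint arms, with the pelvis as reference frame.

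## 2-3 Silent velocities and rich postures

A velocity is *silent* if it carries neither linear nor angular momentum. The silent velocities at $q$ form the space $K_q=\ker ds\cap\ker\alpha$.

A posture $q$ is *rich* if there are $w_1,w_2,w_3\in K_q$ such that:

- **(a)** $\Omega(w_i,w_j)=0$ for all $i,j$;
- **(b)** the map $v\mapsto\big(ds(v),\alpha(v),\Omega(w_1,v),\Omega(w_2,v)\big)$ is onto $\mathbb R^{12}$;
- **(c)** the cubic form $\det G(v)$, restricted to $K_q$, is nonzero and has no linear factor over $\mathbb C$, where

$$G(v)=\big[\,\Omega(w_1,v)\ \ \Omega(w_2,v)\ \ \Omega(w_3,v)\,\big]. \tag{2-4}$$

Condition (c) implies that $w_1,w_2,w_3$ are independent.

**Lemma 1.** *Under Assumption 2 there is a proper algebraic set $\mathcal Z$ of parameters such that, for every $\pi\notin\mathcal Z$, the rich postures contain an open dense subset of $Q$.*

*Proof.* We exhibit one parameter vector for which $q^*$ is rich, and then extend the conclusion by a polynomial argument.

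*Step 1: one example.* Define $\pi^*$ as follows. Bodies 1 and 2 have unit mass, centered at material points $p_1,p_2$, and unit isotropic rotational inertia. Body 3 has zero mass, zero first moment and unit isotropic rotational inertia. All other parameters vanish. This vector need not be physical. Assumption 2 does not depend on the choice of points, so let $v_1,v_2$ be the velocities of $p_1,p_2$.

Unit isotropic inertia corresponds to the second moment $\frac12\mathrm{Id}$. The identity $(\omega\times r)\times(\omega'\times r)=\big(r\cdot(\omega\times\omega')\big)r$ then gives

$$ds(v)=v_1+v_2,\qquad \alpha(v)=\sum_{j=1}^3\omega_j+p_1\times v_1+p_2\times v_2,$$

$$\Omega(v,v')=\sum_{j=1}^3\omega_j\times\omega_j'+2v_1\times v_1'+2v_2\times v_2'. \tag{2-5}$$

Thus $(ds,\alpha)$ is onto $\mathbb R^6$. Its kernel is described by $v_2=-v_1$ and $\sum_j\omega_j=-(p_1-p_2)\times v_1$. On this kernel the three vectors

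$$a_1=\omega_1-\omega_2,\qquad a_2=\omega_1+\omega_2-2\omega_3,\qquad a_3=2(v_1-v_2)$$

take arbitrary independent values.

Choose a right-handed orthonormal basis $f_1,f_2,f_3$ with $(p_1-p_2)\times f_3=0$. Choose velocities $d_i$ whose components $(\omega_1,\omega_2,\omega_3,v_1,v_2)$ are

$$d_1:(f_1,-f_1,0,0,0),\qquad d_2:(f_2,f_2,-2f_2,0,0),\qquad d_3:(0,0,0,f_3,-f_3).$$

They are silent, and (2-5) gives $\Omega(d_i,v)=f_i\times a_i=:\gamma_i$. In particular $\Omega(d_i,d_j)=0$. As $v$ ranges over $K_{q^*}$, the $\gamma_i$ range independently over the planes $f_i^\perp$.

Put $w_1^*=d_1+d_3$, $w_2^*=d_2+d_3$ and $w_3^*=d_3$. Condition (a) holds. For (b), the pair $(\gamma_1+\gamma_3,\gamma_2+\gamma_3)$ must be arbitrary. The vector $\gamma_3$ sets the first component of the first member and the second component of the second. The vectors $\gamma_1,\gamma_2$ set the remaining four.

For (c), $\det G=\det[\gamma_1\ \gamma_2\ \gamma_3]$. In the basis $f_i$ this is the determinant of a general matrix $(x_{ij})$ with zero diagonal:

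$$\det G=x_{12}x_{23}x_{31}+x_{13}x_{32}x_{21}. \tag{2-6}$$

It has degree one in $x_{12}$ with coprime coefficients, so it is irreducible over $\mathbb C$.

*Step 2: generic parameters.* For a matrix $A$ put

$$\Pi(A)=\det(AA^T)\,\mathrm{Id}-A^T\operatorname{adj}(AA^T)A.$$

Always $A\,\Pi(A)=0$. If $A$ has full row rank, $\Pi(A)$ is a positive multiple of the orthogonal projection onto $\ker A$. For arbitrary $(\pi,q)$ define successively

$$A_0=\begin{bmatrix}ds\\ \alpha\end{bmatrix},\qquad w_j=\Pi(A_{j-1})w_j^*,\qquad A_j=\begin{bmatrix}A_{j-1}\\ \Omega(w_j,\cdot)\end{bmatrix}. \tag{2-7}$$

These are polynomial in $\pi$ and analytic in $q$. The $w_j$ are always silent and satisfy (a). At $(\pi^*,q^*)$ they are positive multiples of the $w_j^*$. Hence at that point $A_2$ has full rank and the cubic $\tilde C(v)=\det G(\Pi(A_0)v)$ is irreducible.

The complex cubics with a linear factor, together with zero, form an algebraic set: it is the cone over the image of a product of two projective spaces under multiplication. Choose a polynomial $D$ in the coefficients that vanishes on this set but not at the cubic of $(\pi^*,q^*)$. Put

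$$\Delta(\pi,q)=\det(A_2A_2^T)\,|D(\tilde C)|^2.$$

Wherever $\Delta\ne0$, the posture is rich. Let $\mathcal Z=\{\pi:\Delta(\pi,q^*)=0\}$, which is proper because it omits $\pi^*$. For $\pi\notin\mathcal Z$, the analytic function $\Delta(\pi,\cdot)$ is not identically zero on the connected manifold $Q$. It is therefore nonzero on an open dense set. ∎

From now on *generic* means physical and outside $\mathcal Z$. This excludes a relatively closed set of measure zero.

Left-right symmetry does not force the twelve-joint biped on a point, or the upper body, into $\mathcal Z$, because $\pi^*$ can be chosen symmetric. For the upper body, take mirror points on the two hands. For the biped, take a pelvis point on the symmetry plane and the swing-foot point that mirrors the contact point. Then add a unit mass to the stance foot at the contact point, which changes neither $s$ nor $\alpha$.

## 2-4 Silent coordinates

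Analytic local coordinates $(s,\sigma,u)\in\mathbb R^3\times\mathbb R^{n-6}\times\mathbb R^3$ on $Q$, with $s$ as in (2-1), are *silent coordinates* if $\alpha$ contains no $du$ term.

**Lemma 2.** *Around a rich posture $q_0$ there are silent coordinates with $\partial/\partial u_j=w_j$ at $q_0$.*

*Proof.* Work in an analytic chart and write $\mu=(ds,\alpha)$, so that $d\mu=(0,\Omega)$. For $j=1,2,3$, let $Y_j(q,\xi_1,\dots,\xi_{j-1})$ be the orthogonal projection of $w_j$ onto the kernel of

$$v\mapsto\big(\mu_q(v),\ \Omega_q(\xi_1,v),\dots,\Omega_q(\xi_{j-1},v)\big).$$

By (b) this map is onto near $(q_0,w_1,\dots,w_{j-1})$, so $Y_j$ is analytic there. By (a), its value at that point is $w_j$.

Let $\Phi_0(z)$, $z\in\mathbb R^{n-3}$, parametrize an analytic slice transverse to $w_1,w_2,w_3$, with $\Phi_0(0)=q_0$. Write $\partial_i=\partial/\partial u_i$. Define $\Phi_j(z,u_1,\dots,u_j)$ successively by

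$$\partial_j\Phi_j=Y_j(\Phi_j,\partial_1\Phi_j,\dots,\partial_{j-1}\Phi_j),\qquad \Phi_j\big|_{u_j=0}=\Phi_{j-1}. \tag{2-8}$$

The Cauchy–Kovalevskaya theorem states that a first-order system solved for the $u_j$-derivative, with analytic right side and analytic data on $u_j=0$, has a local analytic solution. It applies at each stage, because inductively $\partial_i\Phi_{j-1}=w_i$ at the origin for $i<j$.

We claim that $\mu(\partial_i\Phi_j)=0$ for all $i\le j$. For $i=j$ this is the definition of $Y_j$. For $i<j$ the same definition gives

$$\partial_j\big(\mu(\partial_i\Phi_j)\big)=\partial_i\big(\mu(\partial_j\Phi_j)\big)+d\mu(\partial_j\Phi_j,\partial_i\Phi_j)=0.$$

By induction $\mu(\partial_i\Phi_j)$ vanishes on $u_j=0$, which proves the claim.

The differential of $\Phi_3$ at the origin is invertible, so $(z,u)$ are coordinates. In them $\alpha$ has no $du$ term and $s$ depends on $z$ alone. Since $ds$ has rank three, $z$ can be replaced by coordinates $(s,\sigma)$. ∎

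# Chapter 3. The Momentum Map and Flatness

In silent coordinates, angular momentum gives three equations in which the three unknowns $u$ are not differentiated. This chapter solves those equations and applies the solution to point support and flight.

## 3-1 The local map from momentum to posture

Write $z=(c,\sigma)$. Then $\alpha=B(z,u)\,dz$ for a $3\times(n-3)$ matrix $B$. Taking the exterior derivative gives

$$L=B(z,u)\,\dot z,\qquad \frac{\partial L}{\partial u_j}=\Omega\Big(\frac{\partial}{\partial u_j},\dot q\Big). \tag{3-1}$$

A state $(q,\dot q)$ is *regular* if there are silent coordinates around $q$ in which $\partial L/\partial u$ is invertible at that state. Regular states form an open set.

**Theorem 1.**

*(i) Near a regular state there is an analytic function $U$, defined on an open set, such that*

$$u=U(z,\dot z,L). \tag{3-2}$$

*Every smooth curve $(z(t),L(t))$ with $(z,\dot z,L)$ in that set defines through (3-2) a curve of postures with exactly the prescribed center of mass and angular momentum. Every curve of postures whose states are near the given state arises in this way.*

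*(ii) Under Assumption 2 and for generic parameters, regular states are dense.*

*Proof.* (i) The map $(z,\dot z,u)\mapsto(z,\dot z,B(z,u)\dot z)$ has an invertible differential at a regular state. Let $U$ be the last component of its local inverse. Since $\dot u$ does not occur in (3-1), the relation $L=\alpha(\dot q)$ is locally equivalent to (3-2).

(ii) Let $q$ be rich and let $v_0$ be any velocity at $q$. Choose $v\in K_q$ with $\det G(v)\ne0$. Then $\det G(v_0+\lambda v)$ is a cubic in $\lambda$ with nonzero leading coefficient. By Lemma 2 and (3-1), the state $(q,v_0+\lambda v)$ is regular for all but at most three values of $\lambda$. Rich postures are dense by Lemma 1. ∎

This does not conflict with nonholonomy [3,4], which concerns writing momentum through the rate of a function of posture. Formula (3-2) instead makes the posture depend on the value of the momentum.

## 3-2 Flatness on a point and in flight

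A control system is *flat* at a state if it has an output $y$, with one component per input, with two properties near that state. The state and input are smooth functions of finitely many derivatives of $y$. Every smooth curve $y(t)$ with those derivatives in a suitable open set comes from a motion.

On a point, $L_3$ is conserved by (2-3). The control system is therefore taken on a level set $L_3=\ell$.

**Theorem 2.** *Consider a robot with physical parameters on a point support, and fix $\ell\in\mathbb R$.*

*(i) At every regular state with $L_3=\ell$ the robot is flat, with flat output*

$$y=(L_1,\ L_2,\ c_3,\ \sigma)\in\mathbb R^{n-3}. \tag{3-3}$$

*(ii) Near such a state, a dynamic feedback with $n-6$ internal states turns the full dynamics into two chains of four integrators and $n-5$ chains of three.*

*(iii) Under Assumption 2 and for generic parameters, these states form an open dense subset of the level set.*

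*Proof.* (i) The robot has $n-3$ actuators. The equations of motion (2-3) are equivalent to

$$c_1=\frac{\dot L_2}{Mg},\qquad c_2=-\frac{\dot L_1}{Mg},\qquad L_3=\ell. \tag{3-4}$$

So $y$ and $\dot y$ determine $z$ and $L$, and (3-2) determines $q$ from $y,\dot y,\ddot y$. Two further differentiations give the velocity and the torques. Conversely, any curve $y(t)$ in the corresponding open set defines $q(t)$ through (3-4) and (3-2). By Theorem 1 its angular momentum is $L(t)$, so it satisfies (2-3) and is a motion.

(ii) Let $X=(L_1,L_2,z,\dot z,\ddot z)$, with $\dddot z$ as input. By (2-3), $X$ is, up to constant factors, the state of the listed integrator chains. By Theorem 1, $X$ is equivalent to $(z,u,\dot z,\ddot z)$ subject to $L_3=\ell$. Differentiating (3-1) gives

$$B\ddot z+\frac{\partial L}{\partial u}\,\dot u=\text{a function of }(z,u,\dot z).$$

The matrix $B$ has rank three, because rigid rotations about the foot produce every value of $L$. Choose $n-6$ components $\eta$ of $\ddot z$ that, together with $B\ddot z$, determine $\ddot z$. Since $\partial L/\partial u$ is invertible, $X\mapsto(q,\dot q,\eta)$ is a local diffeomorphism to the product of the level set and $\mathbb R^{n-6}$. The torques and $\dot\eta$ are smooth functions of $(X,\dddot z)$, hence of $(q,\dot q,\eta,\dddot z)$. These functions are the required feedback.

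(iii) The form $\alpha_3$ vanishes nowhere, so the level set is an affine bundle over $Q$. Any state in it can therefore be approximated within it by states at rich postures. The perturbation $v_0+\lambda v$ in the proof of Theorem 1 is silent and preserves $L_3$. ∎

Thus, while the motion stays in the domain of (3-2), all tracking errors can be given linear dynamics with arbitrary poles, and no zero dynamics remain. The ground force is $\big(\dddot L_2/g,\ -\dddot L_1/g,\ M(g+\ddot c_3)\big)$. Unilateral contact and friction are therefore convex constraints on the flat output.

In flight, the momentum balance fixes $c(t)$ and $L(t)$ from their initial values and $\dot c(0)$. Theorem 1 then shows that, near a regular state, the $n-6$ functions $\sigma(t)$ are free and determine the attitude and all joint angles without integration.

# Chapter 4. A Global Momentum Map

The map of Chapter 3 is local, and a state of complete rest is never regular. This chapter removes both restrictions on the plan by keeping the upper body in a small periodic motion.

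## 4-1 Momentum equation of the upper body

Divide the robot into a lower body, consisting of the pelvis and legs, and an upper body mounted on the pelvis. Only the lower body touches the ground. Let $b$ be its configuration, including the pelvis position $p$ and attitude $R$. Let $\omega$ be the angular velocity of the pelvis in its own frame.

In this chapter $q,s,\alpha$ refer to the upper body, with the pelvis as reference frame. Let $m$ be its mass and $I(q)$ its inertia tensor about the pelvis origin. Its angular momentum about the world origin is

$$m\,p\times\dot p+p\times R(\omega\times s+\dot s)+Rs\times\dot p+R\big(I(q)\omega+\alpha(\dot q)\big). \tag{4-1}$$

Fix a posture $q_0$. Let $c_0(b)$ and $H_0(b,\dot b)$ be the center of mass and centroidal angular momentum of the whole robot with its upper body locked at $q_0$.

A *plan* is a pair of smooth curves $b(t),H(t)$ on any time interval. If the upper body moves with $s(q)=s(q_0)$, the center of mass remains $c_0(b)$. By (4-1), the centroidal angular momentum then equals $H$ exactly when

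$$\alpha(\dot q)+\big(I(q)-I(q_0)\big)\omega=h,\qquad h:=R^T\big(H-H_0(b,\dot b)\big). \tag{4-2}$$

The plan is *bounded* if $\omega$ and $h$ are bounded. A desired path of the center of mass enters through ordinary inverse kinematics of the legs, applied to $c_0(b)$.

## 4-2 A closed loop without singularities

The determinant in (2-4) changes sign when the velocity is reversed, so a back-and-forth motion passes through a singularity. Condition (c) provides a closed loop that avoids them.

**Lemma 3.** *Let $C$ be a nonzero real cubic form without a real linear factor on a finite-dimensional space $V$. There is a smooth $2\pi$-periodic curve $\zeta$ in $V$ with $C(\zeta'(\varphi))\neq0$ for all $\varphi$.*

*Proof.* *Step 1: $C$ has a zero $v$ with $dC(v)\ne0$.* Suppose not, and fix $e$ with $C(e)=1$. For each $v$, all real roots of the monic cubic $t\mapsto C(v+te)$ are multiple, so it equals $(t+\chi(v))^3$. The coefficient of $t^2$ shows that $\chi$ is linear. Then $C=\chi^3$, a contradiction.

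*Step 2: some line meets $C=0$ in exactly one point, which is simple.* Take $v$ from Step 1. The form $C$ does not vanish identically on the hyperplane $\ker dC(v)$, so choose a new $e$ there with $C(e)=1$. Choose $r$ with $dC(v)r=1$. For some constant $a$,

$$C(v+\lambda r+te)=t^3+(a+O(\lambda))\,t^2+O(\lambda)\,t+\lambda+O(\lambda^2).$$

The discriminant is $-4a^3\lambda+O(\lambda^2)$ if $a\ne0$, and $-27\lambda^2+O(\lambda^3)$ if $a=0$. It is negative for a suitable small $\lambda$. Let $v'$ be the unique zero of $C$ on that line.

*Step 3: a component of $\{C\ne0\}$ lies in no half-space.* The zeros of $C$ near $v'$ form a smooth hypersurface $Z$. After shrinking $Z$, the cubic $t\mapsto C(v''+te)$ has negative discriminant for all $v''\in Z$, so its only real root is $t=0$. By homogeneity, the whole line $e+\mathbb Rv''$ lies in the component $\mathcal C$ of $\{C\ne0\}$ that contains $e$.

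A linear form $\chi$ that is nonnegative on $\mathcal C$ must therefore vanish on $Z$. If $\chi\neq0$, then $Z$ is open in $\ker\chi$, so $C$ vanishes on $\ker\chi$ and $\chi$ divides $C$. Hence every nonzero linear form is negative somewhere on $\mathcal C$.

*Step 4: closing the loop.* By compactness of the sphere of linear forms, finitely many points of $\mathcal C$ already have this property. Since $\mathcal C$ is open and connected, a smooth loop $\beta$ in $\mathcal C$ passes through them.

Consider the integrals $\oint\rho\beta\,d\varphi$ over smooth periodic $\rho>0$. They form a convex set on which every nonzero linear form takes a negative value. By the separation theorem this set contains $0$. For the corresponding $\rho$, let $\zeta$ be a primitive of $\rho\beta$. ∎

## 4-3 The global map

**Theorem 3.** *Let $q_0$ be a rich posture of the upper body. By Lemma 1 such postures are dense if the upper body satisfies Assumption 2 and has generic parameters. There are constants $\delta,\kappa>0$ and, for each $0<\varepsilon\le\delta$, a smooth map $\Psi_\varepsilon$, $2\pi$-periodic in its first argument, with the following properties.*

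*For any bounded plan, choose a frequency $\nu>0$ such that $|\omega|\le\delta\nu\varepsilon$ and $|h|\le\delta\nu\varepsilon^2$ at all times, and set*

$$q(t)=\Psi_\varepsilon\Big(\nu t,\ \frac{\omega(t)}{\nu\varepsilon},\ \frac{h(t)}{\nu\varepsilon^2}\Big). \tag{4-3}$$

*(i) The upper body stays within distance $\kappa\varepsilon$ of $q_0$.*

*(ii) The robot has exactly the center of mass $c_0(b(t))$ and the angular momentum $H(t)$. Any contact forces that satisfy the momentum balance of the plan also support the full motion.*

*(iii) On a point or in flight, every state of this motion is a regular state of the whole robot.*

*Proof.* Take the silent coordinates of Lemma 2, with $\sigma=0$ and $u=0$ at $q_0$. On the set $s=s(q_0)$ write $\alpha=B(\sigma,u)\,d\sigma$.

Apply Lemma 3 to $\det G$ on $K_{q_0}$, and let $\zeta$ denote the $\sigma$-component of the resulting loop. By (3-1), $G$ does not depend on the $u$-component of a velocity. Therefore $B(0,0)\zeta'=0$, and the matrix

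$$\Gamma(\varphi)=\big[\,\partial_{u_j}B(0,0)\,\zeta'(\varphi)\,\big]_{j=1,2,3}$$

is invertible for every $\varphi$.

Seek the motion in the form $s=s(q_0)$, $\sigma=\varepsilon\zeta(\nu t)$, $u=\varepsilon\bar u$. Put

$$E=\frac{B(\varepsilon\zeta,\varepsilon\bar u)\,\zeta'}{\varepsilon},\qquad N=\frac{I(\varepsilon\zeta,\varepsilon\bar u)-I(0,0)}{\varepsilon}.$$

Both numerators vanish at $\varepsilon=0$, so $E$ and $N$ are smooth functions of $(\varepsilon,\varphi,\bar u)$, including at $\varepsilon=0$. With $\tilde\omega=\omega/(\nu\varepsilon)$ and $\tilde h=h/(\nu\varepsilon^2)$, dividing (4-2) by $\nu\varepsilon^2$ gives the exact equation

$$F:=E(\varepsilon,\varphi,\bar u)+N(\varepsilon,\varphi,\bar u)\,\tilde\omega-\tilde h=0. \tag{4-4}$$

No derivative of $\bar u$ occurs in it.

At $\varepsilon=0$ and $\tilde\omega=\tilde h=0$, equation (4-4) reads $E(0,\varphi,0)+\Gamma(\varphi)\bar u=0$. This has a unique solution $\bar u_0(\varphi)$, which is smooth and periodic. Apply the implicit function theorem along the compact curve $\bar u_0$. The local solutions agree by uniqueness. We obtain $\delta>0$ and a smooth bounded solution $\bar U(\varepsilon,\varphi,\tilde\omega,\tilde h)$ for $|\varepsilon|,|\tilde\omega|,|\tilde h|\le\delta$. It is periodic in $\varphi$, and $\partial F/\partial\bar u$ is invertible along it. Define

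$$\Psi_\varepsilon(\varphi,\tilde\omega,\tilde h)=\big(s(q_0),\ \varepsilon\zeta(\varphi),\ \varepsilon\bar U(\varepsilon,\varphi,\tilde\omega,\tilde h)\big).$$

Statement (i) follows from boundedness of $\zeta$ and $\bar U$. Statement (ii) follows from (4-2) and Assumption 1.

For (iii), use $(b,s,\sigma,u)$ as coordinates of the whole robot. By (4-1) its angular momentum contains no $\dot u$. Its center of mass depends only on $(b,s)$, with $\partial c/\partial s=R/M$. Replacing $s$ by $Mc$ thus gives silent coordinates. Along the motion, $\partial L/\partial u=\nu\varepsilon R\,\partial F/\partial\bar u$, which is invertible. ∎

By (iii), the flatness and linearization of Theorem 2 hold at every instant of point support, even when the lower body stands still.

## 4-4 Motion cycles and their stabilizers

Suppose the plan is a motion cycle of period $T$, up to horizontal translation. Then $\omega$ and $h$ are $T$-periodic. Choosing $\nu T$ to be a multiple of $2\pi$ makes the joint motion (4-3) exactly $T$-periodic.

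Suppose next that a stabilizer produces a plan within the bounds of Theorem 3, for which $\omega,h,\dot\omega,\dot h$ converge to their values on the cycle. The map $\Psi_\varepsilon$ is smooth on a compact domain, so $q$ and $\dot q$ converge to the periodic joint motion at least as fast. Once the plan has returned to the cycle, the posture retains no trace of the recovery. This is the transfer from momentum space to joint space that the approach of [1] requires.

In the simplified model of [1] the center of pressure jumps at each step, so $b$ is only continuously differentiable and piecewise smooth. Formula (4-3) then gives a continuous posture whose velocity may jump in a silent direction. This needs impulsive joint torques, though no ground impulse. A smooth transfer of the center of pressure during double support avoids it.

## 4-5 Necessary features of the map

**Proposition.** *Hold the pelvis at rest and require $s(q)=s(q_0)$ and $\alpha(\dot q)=h$.*

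*(i) No time-independent map $q=\Psi(h,\dot h,\dots,h^{(k)})$ realizes a constant $h\neq0$.*

*(ii) If a smooth map $q=\Psi(t,h)$ realizes all curves $h(t)$ in an open set, then the vectors $\partial\Psi/\partial h_j$ are silent and independent, and satisfy (a).*

*(iii) For small $\varepsilon$, sustaining a constant $h$ within distance $\varepsilon$ of $q_0$ requires a long-run mean joint speed of at least a constant times $|h|/\varepsilon$. The map (4-3) attains this order.*

*Proof.* (i) Constant arguments give $\dot q=0$.

(ii) The identity $\alpha(\partial_t\Psi)+\alpha(\partial_h\Psi)\dot h=h$ holds for all $\dot h$. Hence $\Psi^*\alpha=h\,dt$ and $\Psi^*\Omega=dh\wedge dt$. Together with constancy of $s$, these give all three claims.

(iii) In a chart, $\alpha_q=\alpha_{q_0}+O(\varepsilon)$. Integration over $[0,T]$ gives $|h|T\le O(\varepsilon)+O(\varepsilon)\int_0^T|\dot q|\,dt$, which yields the lower bound. For $h\ne0$ and $\nu=|h|/(\delta\varepsilon^2)$, formula (4-3) gives $|\dot q|=O(\nu\varepsilon)=O(|h|/\varepsilon)$. ∎

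# Chapter 5. Conclusions and Suggestions

This chapter summarizes the results and their limits, lists the contributions, and suggests further work.

## 5-1 Summary and discussion

Under Assumption 2 and for generic masses, near almost every posture a spatial walker has three coordinates whose rates carry no momentum. Their values determine how much angular momentum the other motions carry. Solving for these values replaces the integration in resolved momentum control.

The results have three limits. Torque and speed bounds are not imposed, and the Proposition shows that a small upper-body excursion requires a high joint speed. The silent coordinates are given by convergent power series, not in closed form. A particular robot could lie in the exceptional set, although richness of a posture can be certified by the finite tests (a)–(c).

## 5-2 Contributions

For actuated joints without torque limits and generic inertial parameters, this paper gives:

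- a local map from total momentum to posture without integration, on an open dense set of states, for spatial robots with two six-joint limbs on a point or in flight;
- flatness and exact linearization of these robots on a point, on an open dense subset of each level set of yaw momentum;
- a global, clocked, drift-free map for smooth bounded plans of humanoids with a three-axis waist and two six-joint arms.

## 5-3 Suggestions

- **Fewer joints.** Conditions (a)–(c) force $n\ge15$. They do not decide flatness of the five-link spatial biped without ankles or arms.
- **Complete rest.** States of rest are not regular, and other flat outputs might cover them.
- **Natural arm swing.** The proof uses small loops. Large loops at the gait frequency could reduce the joint speeds and should be studied numerically under actuator limits.
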